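\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short Lyapunov proof of the concentration correction theorem for single particle battery models under constant current}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discretizing the diffusion equation of a lithium-ion battery electrode creates concentration errors that do not fade with time. Khalil, Postoyan and Ra\"el proposed a static correction and showed that, for a constant current and a common uniform initial concentration, it removes these errors asymptotically. We give a short, self-contained proof of their theorem. It applies to every mesh and every sample for which their correction coefficient is defined, and it only needs the two models to start with the same mean concentration. A ramp solution is subtracted from each model, and a single Lyapunov function shows that both remainders vanish. No Laplace transform, series expansion or eigenvalue is involved. We also obtain the coefficients in closed form, which tells exactly when they are defined.
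\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} lithium concentrations inside a battery cannot be measured during operation, and are commonly estimated from a model. In a single particle model (SPM), each electrode is represented by a sphere in which lithium diffuses. The corresponding partial differential equation (PDE) is replaced by a few ordinary differential equations for estimation purposes, at the price of a discretization error.

Khalil, Postoyan and Ra\"el \cite{KPR} compensate for this error by rescaling the deviation of each sampled concentration from the mean. Their main result \cite[Theorem 1]{KPR} is that, for a constant current and a common uniform initial concentration, the corrected concentrations asymptotically agree with those of the PDE. Their proof, the only one we know of, treats the two models by different methods. For the PDE, it imports a transcendental transfer function and its expansion at the origin, and then returns to the time domain; this last step takes for granted that the transient dies out. For the discretized model, it uses three lemmas, the last of which establishes a Hurwitz property from Gershgorin's theorem, a kernel computation and a transfer of eigenvectors. The PDE could also be handled by its classical series solution \cite[Chapter 6]{Crank}, see \cite{Moon} for a recent use of the same modes for batteries. That route rests on the completeness of the eigenfunctions and on the pointwise convergence of their series, and it leaves the discretized model to be analyzed.

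In this work, we replace both analyses by one computation. At zero current, let $e$ be a solution to either model and $H$ be the energy of its concentration gradient. Then $\|e\|^2+2tH$ does not increase, so $H$ tends to zero and the profile becomes flat. The theorem follows by subtracting from each model a solution that is affine in time. The tools are integration and summation by parts and the Cauchy--Schwarz inequality. No result of \cite{KPR}, or of any other reference, is invoked.

The ingredients are classical. The parabolic profile of the PDE appears in \cite[Chapter 6]{Crank} and underlies the polynomial approximations used for batteries, see e.g., \cite{SDT}. Weighting the energy by time is the usual way to prove smoothing for self-adjoint evolution equations, see e.g., the proof of \cite[Theorem 7.7]{Brezis}. The correction itself is due to \cite{KPR}. Our contribution is to observe that this one estimate delivers the whole theorem, including the invertibility of the matrix that defines the correction.

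Section II recalls the two models. The theorem is stated and proved in Section III. Section IV contains two complements that the proof does not need, namely a formula for the coefficients and a convergence rate. Conclusions are drawn in Section V.

\noindent\textbf{Notation.} The symbol $\one$ stands for a vector of ones of suitable dimension, or for the constant function equal to $1$. We write $(x,y)$ for the column obtained by stacking $x$ and $y$, and $(f)_\infty$ for $\lim_{t\to\infty}f(t)$. A dot denotes a time derivative. For a function $e$ of $(r,t)$, $e(t)$ means $e(\cdot,t)$.

\section{Preliminaries on the two models}

The electrodes are treated separately and identically, so we fix one and omit the index $s\in\{\text{neg},\text{pos}\}$ used in \cite{KPR}. Its particle has radius $R>0$, volume $V:=\frac43\pi R^3$ and constant diffusion coefficient $D>0$, and we set $\tau:=R^2/D$. The lithium concentration obeys
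\begin{equation}
\begin{gathered}
\partial_tc=\frac{1}{r^2}\,\partial_r\big(Dr^2\partial_rc\big),\qquad 0<r<R,\\
\partial_rc(0,t)=0,\qquad D\,\partial_rc(R,t)=\frac{R}{3}\,m,
\end{gathered}
\label{pde}
\end{equation}
for $t>0$, where the input $m$ is proportional to the cell current. Solutions are meant in the classical sense: $c$ is continuous on $[0,R]\times[0,\infty)$, and $\partial_tc$, $\partial_rc$ are continuous on $[0,R]\times(0,\infty)$. In particular, the initial profile need not satisfy the boundary conditions.

Take any radii $0=r_0<r_1<\dots<r_N=R$. Sample $i$ is the shell between $r_{i-1}$ and $r_i$, with volume $V_i:=\frac43\pi(r_i^3-r_{i-1}^3)$ and concentration $x_i$. For $1\le i<N$, let $h_i:=r_{i+1}-r_i$ and $g_i:=4\pi Dr_i^2/h_i>0$. The discretized model is
\begin{equation}
\dot x=Ax+Bm,
\label{ode}
\end{equation}
where $B:=(0,\dots,0,V/V_N)$ and $A\in\R^{N\times N}$ is given by
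\begin{equation}
V_i(Ax)_i=g_i(x_{i+1}-x_i)-g_{i-1}(x_i-x_{i-1}),
\label{rows}
\end{equation}
the terms in $g_0$ and $g_N$ being absent. This is model (2) of \cite{KPR}, whose parameters are $\mu_i=g_i/V_i$ and $\tilde\mu_i=g_{i-1}/V_i$.

We call \emph{profile} an element of $C^1([0,R])$ for model (\ref{pde}), and an element of $\R^N$ for model (\ref{ode}). Given two profiles $u$ and $v$, we set for model (\ref{pde})
\[
\ip uv:=\frac{3}{R^3}\int_0^R\! r^2uv\,dr,\quad
a(u,v):=\frac{3D}{R^3}\int_0^R\! r^2u'v'\,dr,
\]
and for model (\ref{ode})
\begin{align*}
\ip uv&:=\frac1V\sum_{i=1}^NV_iu_iv_i,\\
a(u,v)&:=\frac1V\sum_{i=1}^{N-1}g_i(u_{i+1}-u_i)(v_{i+1}-v_i).
\end{align*}
In both cases, $\|u\|^2:=\ip uu$ and $\bar u:=\ip u\one$ is the mean concentration.

\section{Asymptotic exactness of the correction}

\subsection{Main result}

Let $N\ge2$. Define $\tilde A\in\R^{(N-1)\times(N-1)}$ by $\tilde A_{il}:=A_{il}-A_{iN}V_l/V_N$, and let
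\[
Pz:=\Big(z,\,-\frac{1}{V_N}\sum_{l=1}^{N-1}V_lz_l\Big)
\]
be the unique vector with zero mean whose first $N-1$ entries form $z\in\R^{N-1}$. We set
\begin{equation}
k(r):=\frac{\tau}{6}\Big(\frac{r^2}{R^2}-\frac35\Big),\qquad q:=P\tilde A^{-1}\one;
\label{kq}
\end{equation}
the invertibility of $\tilde A$ is shown in Lemma \ref{ramp}. The corrected concentrations of \cite[(3), (4)]{KPR} then read
\begin{equation}
c_{\text{cor},j}:=\bar x-K_j(\bar x-x_j),\qquad K_j:=\frac{k(r_j)}{q_j}.
\label{cor}
\end{equation}

\begin{thm}\label{main}
Let $m$ be constant, and let $c$ and $x$ be solutions to (\ref{pde}) and (\ref{ode}) with the same initial mean $\bar c(0)=\bar x(0)=c_0$. Then
\begin{equation}
\big(c_{\text{cor},j}-c(r_j,\cdot)\big)_\infty=0
\label{goal}
\end{equation}
for every $j\in\{1,\dots,N\}$ for which $K_j$ is defined, that is, for which $q_j\neq0$.\hfill$\Box$
\end{thm}

Theorem 1 of \cite{KPR} is the case $c(\cdot,0)\equiv c_0$ and $x(0)=c_0\one$. We study both models at zero input in Section III.B, exhibit a ramp solution of each in Section III.C, and conclude by superposition in Section III.D.

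\begin{rem}
The conditions $N\ge2$ and $q_j\ne0$ are implicit in \cite{KPR}, since $K_j$ has no meaning without them. We show in Section IV.A that the second one always holds at the surface $j=N$, but can fail at one interior sample.\hfill$\Box$
\end{rem}

\subsection{Decay at zero input for models (\ref{pde}) and (\ref{ode})}

Any solution $e$ to either model with $m=0$ satisfies, for all $t>0$ and all profiles $v$,
\begin{equation}
\ip{\dot e(t)}{v}=-a(e(t),v).
\label{parts}
\end{equation}
For (\ref{pde}), this is an integration by parts, whose boundary terms vanish. For (\ref{ode}), multiplying (\ref{rows}) by $v_i/V$ and summing over $i$ gives $\ip{Ax}{v}=-a(x,v)$ for all $x,v\in\R^N$. In particular, $Ax$ always has zero mean, as $a(x,\one)=0$.

\begin{lem}\label{decay}
Let $e$ be a solution to (\ref{pde}) or to (\ref{ode}) with $m=0$ and $\bar e(0)=0$. Then $\bar e(t)=0$ for all $t\ge0$, and $e(t)\to0$ as $t\to\infty$, at every $r\in(0,R]$ for (\ref{pde}) and in every entry for (\ref{ode}).\hfill$\Box$
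\end{lem}

\textbf{Proof.} Taking $v=\one$ in (\ref{parts}) shows that $\bar e$ is constant, hence zero. Let $H(t):=a(e(t),e(t))\ge0$. By the symmetry of $a$ and (\ref{parts}), for $t,t'>0$,
\begin{align*}
H(t')-H(t)&=a\big(e(t')+e(t),\,e(t')-e(t)\big)\\
&=-\ip{\dot e(t')+\dot e(t)}{\,e(t')-e(t)}.
\end{align*}
Dividing by $t'-t$ and letting $t'\to t$ gives $\dot H=-2\|\dot e\|^2$, since $\dot e$ is continuous. Moreover, $\frac{d}{dt}\|e\|^2=-2H$ by (\ref{parts}) with $v=e(t)$. Therefore
\begin{equation}
\frac{d}{dt}\big(\|e\|^2+2tH\big)=-4t\|\dot e\|^2\le0.
\label{lyap}
\end{equation}
Thus $tH(t)$ stays bounded as $t\to\infty$, and $H(t)\to0$.

For model (\ref{ode}), this means that all the differences $e_{i+1}-e_i$ tend to zero. So does $e$, because its mean is zero.

For model (\ref{pde}), the Cauchy--Schwarz inequality applied to $\int_\rho^r\xi^{-1}\cdot\xi\,\partial_re(\xi,t)\,d\xi$ gives, for $r,\rho\in(0,R]$,
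\[
\big(e(r,t)-e(\rho,t)\big)^2\le\Big(\frac1r+\frac1\rho\Big)\frac{R^3}{3D}H(t).
\]
We average over $\rho$ with the weight $3\rho^2/R^3$. Since $\bar e=0$, we get
\begin{equation}
e(r,t)^2+\|e(t)\|^2\le\Big(\frac{R}{3r}+\frac12\Big)\tau H(t),
\label{point}
\end{equation}
and the right-hand side tends to zero.\hfill$\blacksquare$

\subsection{Ramp solutions}

The next lemma identifies the numerator and the denominator of $K_j$: each describes a profile that rises without changing shape under a unit input.

\begin{lem}\label{ramp}
The matrix $\tilde A$ is invertible and $\bar k=\bar q=0$. For $m=1$, the functions $t+k(r)$ and $t\one+q$ are solutions to (\ref{pde}) and (\ref{ode}), respectively.\hfill$\Box$
\end{lem}

\textbf{Proof.} The claims on $k$ hold because the mean of $r^2$ is $\frac35R^2$ and $Dk'(r)=r/3$.

For any $z\in\R^{N-1}$, the vector $APz$ has zero mean, and its first $N-1$ entries form $\tilde Az$ by definition of $\tilde A$. Hence $AP=P\tilde A$. If $\tilde Az=0$, then $Pz$ is a constant solution to (\ref{ode}) with $m=0$ and zero mean, so $z=0$ by Lemma \ref{decay}. Thus $\tilde A$ is invertible. Finally, $q=P\tilde A^{-1}\one$ has zero mean and $Aq=P\one=\one-B$. As $A\one=0$, we obtain $A(t\one+q)+B=\one$, which is the last claim.\hfill$\blacksquare$

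\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{ramp} and linearity,
\begin{align*}
e(r,t)&:=c(r,t)-c_0-m\big(t+k(r)\big),\\
f(t)&:=x(t)-c_0\one-m(t\one+q)
\end{align*}
are solutions to (\ref{pde}) and (\ref{ode}) with zero input and zero initial mean, so Lemma \ref{decay} applies to both. In particular $\bar f=0$, that is, $\bar x(t)=c_0+mt$. Substituting in (\ref{cor}) yields
\begin{multline}
c_{\text{cor},j}(t)-c(r_j,t)=m\big(K_jq_j-k(r_j)\big)\\
+K_jf_j(t)-e(r_j,t).
\label{err}
\end{multline}
The first term is zero by definition of $K_j$, and the other two tend to zero by Lemma \ref{decay}. This proves (\ref{goal}).\hfill$\blacksquare$

\begin{rem}
The correction (\ref{cor}) is linear in $x$. Under the conditions of Theorem \ref{main}, (\ref{goal}) therefore remains true when it is applied to any estimate $\hat x$ with $(\hat x-x)_\infty=0$. This is how the result is used for observers in \cite[Theorem 4]{KPR}.\hfill$\Box$
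\end{rem}

\section{Correction coefficients and convergence rate}

Both results of this section come from the lithium balance of an inner ball. For model (\ref{ode}), it is obtained by adding the first $i<N$ equations in (\ref{rows}):
\begin{equation}
g_i(x_{i+1}-x_i)=\sum_{l=1}^iV_l(Ax)_l\qquad\text{for all }x\in\R^N.
\label{ball}
\end{equation}

\subsection{Closed form of the coefficients}

No matrix has to be inverted to compute (\ref{cor}).

\begin{prop}\label{closed}
For $N\ge2$ and $j\in\{1,\dots,N\}$,
\begin{equation}
q_j=\frac{1}{3D}\Big(\frac{1}{R^3}\sum_{i=1}^{N-1}r_i^4h_i-\sum_{i=j}^{N-1}r_ih_i\Big).
\label{qj}
\end{equation}
Moreover, $q_1<0<q_N$ and at most one $q_j$ is zero. The surface coefficient is $K_N=R^5\big/\big(5\sum_{i=1}^{N-1}r_i^4h_i\big)$.\hfill$\Box$
\end{prop}

\textbf{Proof.} Since $(Aq)_l=1$ for $l<N$, (\ref{ball}) gives $g_i(q_{i+1}-q_i)=\frac43\pi r_i^3$, that is, $q_{i+1}-q_i=r_ih_i/(3D)$. Thus $q$ is strictly increasing with zero mean, which proves the claims on signs and zeros. Furthermore,
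\[
q_N=\frac1V\sum_{l=1}^NV_l(q_N-q_l)=\sum_{i=1}^{N-1}\frac{r_i^3}{R^3}(q_{i+1}-q_i),
\]
and (\ref{qj}) follows. The value of $K_N$ comes from $k(R)=\tau/15$.\hfill$\blacksquare$

\begin{rem}
An interior $q_j$ can vanish. For $N=3$ and radii $bR/2$, $bR$, $R$, (\ref{qj}) gives
\[
3q_2/\tau=b^5/32-b(1-b)(1-b^3).
\]
This polynomial is negative at $b=4/5$ and positive at $b=1$, so it vanishes at some $b\in(4/5,1)$, for which $k(r_2)>0$. Identity (\ref{err}) holds whatever real value is given to $K_2$, and shows that the error then tends to $-mk(r_2)$. Hence, on this mesh and for $m\neq0$, no choice of $K_2$ achieves (\ref{goal}): the condition $q_j\neq0$ cannot be removed by redefining the coefficient.\hfill$\Box$
\end{rem}

\subsection{Exponential convergence}

Inequality (\ref{lyap}) suffices for Theorem \ref{main}, but only bounds the error by $O(t^{-1/2})$. A standard Hardy-type estimate improves this bound.

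\begin{prop}\label{rate}
Under the conditions of Theorem \ref{main}, and for every $j$ with $q_j\ne0$, $c_{\text{cor},j}(t)-c(r_j,t)=O(\exp(-6t/\tau))$ as $t\to\infty$. The implied constant may depend on the mesh and on the solutions.\hfill$\Box$
\end{prop}

\textbf{Proof.} Let $e$ and $H$ be as in Lemma \ref{decay} and its proof. For model (\ref{ode}), (\ref{ball}) and the Cauchy--Schwarz inequality give $g_i^2(e_{i+1}-e_i)^2\le\frac43\pi r_i^3V\|\dot e\|^2$, whence
\[
H\le\frac{\|\dot e\|^2}{3D}\sum_{i=1}^{N-1}r_ih_i\le\frac{\|\dot e\|^2}{3D}\int_0^Rr\,dr=\frac\tau6\|\dot e\|^2.
\]
For model (\ref{pde}), $Dr^2\partial_re=\int_0^r\rho^2\dot e\,d\rho$ likewise gives $(Dr^2\partial_re)^2\le\frac19r^3R^3\|\dot e\|^2$, and again $H\le\frac\tau6\|\dot e\|^2$. In both cases $\dot H=-2\|\dot e\|^2\le-12H/\tau$, so $\sqrt{H}=O(\exp(-6t/\tau))$. The value of $e$ at sample $j$ is $O(\sqrt H)$, by (\ref{point}) for model (\ref{pde}), and for model (\ref{ode}) because $e$ has zero mean and differences of that order. We conclude with (\ref{err}).\hfill$\blacksquare$

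\section{Conclusion}

We have proved the correction theorem of Khalil, Postoyan and Ra\"el with one Lyapunov function, shared by the diffusion equation and its discretization. Under a constant current and from equal initial means, each model approaches a fixed profile added to the same moving mean. The correction coefficient, wherever it is defined, is the ratio of these two profiles. The argument relies on linearity, and does not cover diffusion coefficients that depend on the concentration.

\end{document}
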